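# The Cost of Specialization in Mixture-of-Experts with Black-Box Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of experts (MoE) is useful only if its experts specialize. General risk bounds for MoE either take specialization as given or assume that the router and the experts can be optimized jointly. We determine what specialization costs when experts come from a black-box trainer that solves every single-expert problem exactly. Suppose that a procedure calls the trainer $T$ times, keeps $N$ experts and evaluates $K$ of them per input. For Gaussian inputs in dimension $d$, sufficient data, and two true experts separated by an unknown hyperplane, the worst-case risk passes from trivial to small at

$$K\,\log(eN/K)\,\log T\;\asymp\;d .$$

The lower bound allows arbitrary routers, arbitrary co-adaptation and unlimited computation. In particular, bounded activation requires $\exp\{\Theta(\sqrt d)\}$ calls, and $\exp\{\Theta(d/\log d)\}$ calls when the sample size is polynomial. For misspecified targets, we find the order of the minimax excess risk over the jointly optimized dense, sparse or shared-routed MoE with any fixed number of experts. One boosting procedure on random regions attains all the upper bounds.

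## 1 Introduction

MoE architectures divide a prediction problem among several experts and use a router to decide which of them to consult (Jacobs et al., 1991; Shazeer et al., 2017; Dai et al., 2024). Training such a model is circular. An expert specializes by seeing the right part of the data, but the router can recognize that part only after the expert has specialized.

Recent statistical theory handles this circularity in two ways. He et al. (2026) treat the router as a localized aggregator over experts supplied by a black-box training rule. Their oracle inequalities compete with the best router over the population benchmarks of that rule, whether or not those benchmarks are good. Ghosh, Nguyen and Rinaldo (2026) compete with the best router and experts together, but their estimator is a global least-squares solution over both.

The question left between these analyses is whether a method that can train one expert, combined with a method that can learn a router, can train a mixture. He et al. (2026, Section 7.2) list expert-router co-adaptation, the choice of an expert pool under a budget, and computational constraints as open problems. We study the three together in a black-box formulation. The single-expert trainer is perfect and all other computation is free, so the remaining difficulty is that of specialization itself.

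The first contribution is a tradeoff, sharp up to constants, among sample size, training calls, retained experts and active experts. The lower bound already holds for a noiseless mixture of two experts, each described by $O(d)$ bits. Such a mixture is easy to learn if either the partition or the experts are revealed. Otherwise, every procedure with polynomially many calls must evaluate at least of order $d/\log^2 d$ experts per input, although the target evaluates one.

The second contribution is an oracle inequality, with leading constant one, against the jointly optimized MoE. It holds for every finite expert class and needs no assumption about where training converges. We also show that its remainder has the optimal order.

The closest oracle models come from multi-group learning. Globus-Harris, Kearns and Roth (2022) and Deng, Hsu and Liu (2024) use an oracle that optimizes a group and a predictor together. Okoroafor (2026a) shows that separate oracles cannot replace it in general, and Okoroafor (2026b) gives black-box lower bounds for multicalibration. Karbasi and Larsen (2024) and Lyu, Wu and Yang (2024) trade calls against rounds in boosting. On the algorithmic side, Alman, Patel and Servedio (2026) use random Gaussian halfspaces to learn functions of a fixed number of halfspaces in time $\exp\{\tilde O(\sqrt d)\}$; see also the later preprints arXiv:2612.19653 and arXiv:2612.42369. We use the same kind of random region. To our knowledge, the tradeoff with the number of experts evaluated per input has not been determined before.

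Section 2 states the risk bounds. Section 3 presents the training procedure, and Section 4 the construction behind the lower bounds. Section 5 discusses their scope. All proofs are in the supplementary material.

**Notation.** We write $[m]=\{1,\dots,m\}$ and set $\operatorname{sgn}(0)=1$. The symbols $P$, $P_X$ and $P_n$ denote integration under the law of $(X,Y)$, the law of $X$ and the empirical law. For functions, $\|\cdot\|_q$ is the $L_q(P_X)$ norm. For vectors, $\|\cdot\|$ is the Euclidean norm. The map $\operatorname{clip}$ is projection onto $[-1,1]$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

### 1.1 Mathematical formulation of modular training

We observe $n$ independent copies of $(X,Y)$, where $X\sim\mathcal N(0,I_d)$ and $|Y|\le1$, and we write $f_0(x)=\mathbb E(Y\mid X=x)$. An **expert class** $\mathcal F$ is a finite list of measurable functions from $\mathbb R^d$ to $[-1,1]$, with $\log|\mathcal F|\le p$.

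Let $\mathcal M_M(\mathcal F)$ consist of all predictors

$$F=\sum_{l=1}^{M_S}f_{S,l}+\sum_{m=1}^{M_R}g_m f_{R,m},\qquad M_R\ge1,\quad M_S+M_R\le M,$$

with experts in $\mathcal F$. Here $g$ is the softmax of the $K_0$ largest among $M_R$ affine scores, for any $K_0\in[M_R]$, with ties resolved by index. This includes Top-1 and dense gates. The score parameters are unrestricted.

**Definition 1.1.** A call to the **trainer** specifies losses $\ell_1,\dots,\ell_n:[-1,1]\to\mathbb R$. The trainer finds the first $f$ in $\mathcal F$ that minimizes $\sum_i\ell_i(f(X_i))$, and reports its index and its values on the sample.

A **modular procedure** with budget $(n,T,N,K)$ sees the sample but not $\mathcal F$. It makes at most $T$ calls and retains at most $N$ of the returned experts. Given a new input $x$, it evaluates at most $K$ retained experts at $x$, one after another, and outputs $\hat f(x)$. Each choice may be any measurable, possibly randomized, function of everything seen so far.

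The definition covers EM, alternating minimization, restarts, pruning, boosting and distillation on the sample. It also covers any router fitted from the sample. A shared expert is one that is evaluated at every input.

Throughout, $1\le K\le N\le T$ and $T\ge3$. The budget enters the results through

$$\Lambda=\log\bigl\{e\min(N/K,\,n)\bigr\},\qquad D=\frac{d}{\Lambda\log T}. \tag{1.1}$$

The following condition is used only for upper bounds.

**Assumption 1.** $T\ge K^2$ and $n\ge K^2(p+d)^2$.

## 2 Risk bounds for modular training

### 2.1 Two experts: the price of an unknown partition

Consider first the well-specified Top-1 model

$$f_0=\mathbf 1_Hf_1+\mathbf 1_{H^c}f_2,\qquad f_1,f_2\in\mathcal F,\quad H\text{ a halfspace}. \tag{2.1}$$

Let $\mathfrak R_{\rm two}=\inf\sup\mathbb E\|\hat f-f_0\|_2^2$. The infimum is over modular procedures with the given budget, and the supremum is over expert classes and distributions satisfying (2.1). The zero predictor shows that $\mathfrak R_{\rm two}\le1$.

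**Theorem 2.1.** *For every $\epsilon\in(0,1/2)$ there are $c,C>0$, depending only on $\epsilon$, such that the following hold for $d\ge C$.*

*(i) If $K\le cD$ and $p\ge Cd$, then $\mathfrak R_{\rm two}\ge1-\epsilon$. This remains true if the supremum is restricted to $Y=f_0(X)$.*

*(ii) If $K\ge C(1+D)$ and Assumption 1 holds, then $\mathfrak R_{\rm two}\le\epsilon$.*

Thus, for $K\ge2C$, the transition occurs at $K\Lambda\log T\asymp d$. Table 1 lists some consequences.

**Table 1.** Necessary and sufficient budgets for a fixed risk $\epsilon$, under Assumption 1 and $Cd\le p\le d^{O(1)}$. In the first three rows, $K$ is a sufficiently large constant.

| Regime | Requirement |
|---|---|
| $N$ bounded | $\log T\asymp d$ |
| $\min(N,n)=d^{\Theta(1)}$ | $\log T\asymp d/\log d$ |
| $N$ and $n$ unrestricted | $\log T\asymp\sqrt d$ |
| $d^2\le N\le T\le d^{O(1)}$ | $K\asymp d/\log^2d$ |

The obstacle in part (i) is not sample size. By the usual bound for consistent classifiers, any two-expert Top-1 model that fits the sample from a hard instance has risk $O(d\log n/n)$. If $H$ is revealed, two calls find such a fit. If $f_1$ and $f_2$ are revealed, a linear program finds one.

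When $n\ge N$, we have $K\Lambda\asymp\log\sum_{i\le K}\binom Ni$. The architecture then matters only through the number of possible active sets. Dai et al. (2024) use the number of expert combinations to motivate fine-grained experts. Theorem 2.1 gives that count a precise role in training: its logarithm, multiplied by $\log T$, must reach the order of $d$.

**Remark 2.2.** Input-adaptive activation does not evade the lower bound. Suppose a procedure evaluates at most $\bar K\ge1$ experts on average. If it is stopped after $\lceil\bar K/\epsilon\rceil$ evaluations and then outputs zero, its risk grows by at most $\epsilon$, by Markov's inequality. Part (i) therefore holds for $\bar K$ with different constants.

### 2.2 Oracle inequalities against the jointly optimized MoE

We now allow an arbitrary $f_0$ and define

$$\mathfrak R_M=\inf\sup\Bigl\{\mathbb E\|\hat f-f_0\|_2^2-\inf_{F\in\mathcal M_M(\mathcal F)}\|F-f_0\|_2^2\Bigr\}.$$

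The supremum runs over all expert classes and distributions in Section 1.1. The comparator optimizes the experts as well as the gate.

**Theorem 2.3.** *There are a universal $c_0>0$ and, for each $M\ge2$, a constant $C_M$ with the following property. For every integer $j\ge1$ there are $c,C>0$, depending only on $(M,j)$, such that the following hold for $d\ge C$.*

*(i) If $K\le cD^j$ and $p\ge d^{C}$, then $\mathfrak R_M\ge c_0\,j^{-1/2}$.*

*(ii) If $K\ge C(1+D)^j$ and Assumption 1 holds, then $\mathfrak R_M\le C_M\,j^{-1/2}$.*

*In particular, suppose that $D\to\infty$ and $\log K/\log D\to\nu\in[0,\infty)$, that Assumption 1 holds, and that $p$ exceeds a sufficiently large power of $d$. Then, eventually,*

$$\mathfrak R_M\asymp(1+\nu)^{-1/2},$$

*with constants depending only on $M$.*

For large $D$, a small excess risk $\epsilon$ therefore costs $K=D^{\Theta(1/\epsilon^2)}$ active experts. For bounded $D$, a number of active experts depending only on $(M,\epsilon)$ suffices. Together with Theorem 2.1(i), this shows that the first three rows of Table 1 also hold for $\mathfrak R_M$, for every fixed $M\ge2$. The exponent $1/\epsilon^2$ is familiar from agnostic learning of Gaussian halfspaces (Diakonikolas et al., 2021). The base $D$ expresses the effect of routing.

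## 3 Specialization through random regions

The procedure that attains the upper bounds never estimates the true gate. It trains experts on random regions and keeps an expert only if its benefit exceeds a charge for the inputs on which it will be active. The residual update is the standard one in agnostic boosting and multicalibration (Feldman, 2010; Hébert-Johnson et al., 2018).

Let $\mathcal U$ consist of the six functions

$$\phi(y,y')=\pm y,\qquad \pm\tfrac12(y-y'),\qquad \pm\operatorname{sgn}(y-y')$$

on $[-1,1]^2$. For a threshold $t\ge1$ and $G\in\mathbb R^d$, define $A(G)=\{x:\langle G,x\rangle\ge t\|x\|\}$.

**Algorithm 1: Localized boosting on random regions**

**Input:** a threshold $t$, a step size $\gamma$, a number of rounds $J$ and a number of trials $B$.

(a) **Initialization.** Set $h_0\equiv0$. Perform (b) and (c) for $i=1,\dots,J$.

(b) **Exploration.** Define
$$\Delta_i(G)=\max_{f\in\mathcal F,\ \phi\in\mathcal U}P_n\bigl[\mathbf 1_{A(G)}(Y-h_{i-1})\phi(f,h_{i-1})\bigr]-\frac\gamma2\bigl\{P_n(A(G))+P_X(A(G))\bigr\}.$$
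Draw independent $G_{i1},\dots,G_{iB}\sim\mathcal N(0,I_d)$, and compute each $\Delta_i(G_{il})$ with six calls.

(c) **Retention.** If the largest value is positive, retain a maximizing triple $(A_i,f_i,\phi_i)$ and set
$$h_i=\operatorname{clip}\{h_{i-1}+\gamma\mathbf 1_{A_i}\phi_i(f_i,h_{i-1})\}.$$
Otherwise set $A_i=\emptyset$ and $h_i=h_{i-1}$.

(d) **Output.** Draw $\tau$ uniformly from $\{0,\dots,J-1\}$ and put $h=h_\tau$. Set $\hat f(x)=h(x)$ if at most $K$ of the sets $A_i$ contain $x$, and $\hat f(x)=0$ otherwise.

Computing $h(x)$ requires only the experts whose regions contain $x$, so $\hat f$ evaluates at most $K$ experts. The next result shows that the residual is nearly orthogonal to every expert update multiplied by a low-degree ridge monomial.

**Proposition 3.1.** *For every $j\ge1$ and $\delta\in(0,1)$ there is $C=C(j,\delta)$ with the following property. Suppose that $d\ge C$, $K\ge C(1+D)^j$ and Assumption 1 holds. Then Algorithm 1 can be tuned, using only $j,\delta,d$ and the budget, so that it respects the budget, $\mathbb E P_X(\hat f\ne h)\le\delta$, and*

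$$\mathbb E\Bigl|P_X\bigl[(f_0-h)\,\phi(f,h)\,\langle\theta,X\rangle^k\bigr]\Bigr|\le\delta \tag{3.1}$$

*for every $f\in\mathcal F$, $\phi\in\mathcal U$, unit vector $\theta$ and $0\le k\le j$.*

Informally, the budget permits regions with $t^2\asymp\Lambda$. Among $T$ random vectors, some have $\langle G,\theta\rangle$ of order $\sqrt{\log T}$. Conditioning on such a region shifts $\langle\theta,X\rangle$ by about $t\sqrt{\log T/d}\asymp D^{-1/2}$. This leaves a signal of size $D^{-j/2}$ at degree $j$, which boosting amplifies in $D^j$ steps per input. The same balance between the size and the alignment of a region appears in Raz (1999) and Alman, Patel and Servedio (2026).

To compare with a general gate, we use polynomial approximation.

**Lemma 3.2.** *Let $d\ge M$ and $j\ge1$, and let $g_m$ be a coordinate of any gate in Section 1.1. There is a polynomial $q$ with $\|g_m-q\|_1\le C_Mj^{-1/2}$. It is a linear combination of functions $\langle\theta,x\rangle^k$, with $\|\theta\|=1$ and $k\le j$, whose absolute coefficients sum to at most $C_{M,j}$.*

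## 4 The role of blurred experts

The lower bounds hide a useful expert among *blurred* ones. A blurred expert follows, on each small cell of the input space, a randomly chosen member of a collection of candidate experts. For every loss, some blurred expert is at least as good as the average candidate in its collection. The trainer therefore reveals the true expert only if a call already ranks it above almost all other candidates. Yet one evaluation of a blurred expert carries little information about the response.

Weakly informative hypotheses are used in the boosting lower bound of Freund (1995). Averaging over the candidates favored by a query is used in statistical-query lower bounds (Feldman et al., 2017). Here the construction must also withstand an exact trainer on a small fixed class, and a router that selects the most informative experts at each input.

**Definition 4.1.** Let $Z\sim\mathcal N(0,I_m)$ and $1\le k\le m$. A **pattern of order $k$** is a function $v:\mathbb R^m\to\{-1,0,1\}$ that depends on each coordinate only through a finite measurable partition of $\mathbb R$, and satisfies

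$$\mathbb E|v(Z)|>0,\qquad \mathbb E\{v(Z)\mid Z_i,\ i\in\mathcal J\}=0\quad\text{whenever }|\mathcal J|<k.$$

**Proposition 4.2.** *Fix a pattern $v$ of order $k$ on $\mathbb R^m$, $a\in(0,1]$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $(v,\delta)$, such that the following holds when $K\le cD^k$ and $p\ge Cd^m$. For every modular procedure there are orthonormal vectors $\theta_1,\dots,\theta_m$, a function $f_0:\mathbb R^d\to\{-1,1\}$, and an expert class containing*

$$0\qquad\text{and}\qquad \pm a\,f_0(x)\,v(\langle\theta_1,x\rangle,\dots,\langle\theta_m,x\rangle),$$

*such that $\mathbb E\|\hat f-f_0\|_2^2\ge1-\delta$ when $Y=f_0(X)$.*

**Example 4.3.** The function $v(z)=\prod_{i=1}^k\operatorname{sgn}(z_i)$ is a pattern of order $k$. The $2^k$ scores $\sum_i\pm\langle\theta_i,x\rangle$ route inputs according to their orthant. With $a=1$, the target is then almost everywhere a noiseless Top-1 MoE with $2^k$ experts, and learning it requires $K\gtrsim D^k$.

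For Theorem 2.3(i), we need a pattern of high order that is useful on a single halfspace.

**Lemma 4.4.** *There are universal $c,C>0$ such that, for every $j\ge1$, there are $m\le Cj$, a pattern $v$ of order $j$ on $\mathbb R^m$, a number $a\in(0,1]$ and a halfspace $H\subset\mathbb R^m$ with*

$$\mathbb E\{1-a\,v(Z)\mathbf 1_H(Z)\}^2\le1-c\,j^{-1/2}.$$

## 5 Conclusions and outlook

### 5.1 Main conclusions

Black-box experts can be made to compete with the best jointly trained MoE, at a cost governed by the single ratio $D$. More active experts, a larger pool and more training calls can be exchanged for one another. In the worst case, no form of modular co-adaptation improves the order of this exchange over boosting on random regions.

It follows that any guarantee for a boundedly sparse MoE with polynomial training cost must restrict the expert class or use more of the experts than a trainer's outputs. Small statistical complexity and exact single-expert optimization are not enough.

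### 5.2 Limitations and open questions

The hard expert classes are constructed for the proof. The results do not imply hardness for a particular neural architecture, and they do not cover methods that use the experts' internal parameters. The design is Gaussian, and the constants depend on the target accuracy.

The upper bounds require $K$ to exceed an accuracy-dependent constant. They also merge the active experts by a scalar recursion instead of softmax weights. Whether softmax weights attain the same tradeoff remains open, as does the identification of natural expert classes that rule out blurring.

---

# Supplementary Materials

Appendix A derives the two theorems from the results of Sections 3 and 4. Appendices B and C prove those results.

We use one elementary fact repeatedly. If $\omega$ is uniform on the unit sphere of $\mathbb R^d$ and $\|\theta\|=1$, then the even moments of $\sqrt d\langle\theta,\omega\rangle$ are at most those of a standard normal variable.

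## A Proof of Section 2

### A.1 Proof of Theorem 2.1

**For part (i),** apply Proposition 4.2 with $m=k=1$, $v=\operatorname{sgn}$, $a=1$ and $\delta=\epsilon$. Model (2.1) holds with $H=\{\langle\theta_1,x\rangle\ge0\}$, $f_1=f_0\operatorname{sgn}\langle\theta_1,\cdot\rangle$ and $f_2=-f_1$.

**For part (ii),** apply Proposition 3.1 with $j=1$ and $\delta\le1/4$. Write $H=\{\langle\theta,x\rangle\ge b\}$ with $\|\theta\|=1$, and put

$$w=\frac{\langle\theta,x\rangle-b}{1+|b|},\qquad r=f_0-h,\qquad \sigma_m=\operatorname{sgn}(f_m-h).$$

We have $r\sigma_1=|r|$ on $H$ and $r\sigma_2=|r|$ on $H^c$. Consequently,

$$r(\sigma_1+\sigma_2)=2|r|\mathbf 1\{\sigma_1=\sigma_2\},\qquad r(\sigma_1-\sigma_2)w=2|r||w|\mathbf 1\{\sigma_1\ne\sigma_2\}.$$

By (3.1), it follows that $\mathbb EP_X[|r|\min(1,|w|)]\le2\delta$.

The density of $w(X)$ at $y$ is $(1+|b|)\varphi(b+(1+|b|)y)$. For $|y|\le1/2$, the argument of $\varphi$ has absolute value at least $(|b|-1)/2$, so this density is bounded by a universal constant. Splitting according to whether $|w|\le\sqrt\delta$ gives $\mathbb E\|r\|_1\le C\sqrt\delta$.

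Since $\hat f=0$ wherever $\hat f\ne h$, and $|r|\le2$,

$$\mathbb E\|\hat f-f_0\|_2^2\le2\mathbb E\|r\|_1+\delta .$$

This is at most $\epsilon$ when $\delta$ is a small multiple of $\epsilon^2$. ∎

### A.2 Proof of Theorem 2.3

**For part (i),** take $v,a,H$ and the universal constant $c$ from Lemma 4.4. Apply Proposition 4.2 with $\delta=cj^{-1/2}/2$, and let $z(x)=(\langle\theta_i,x\rangle)_{i\le m}$. The predictor $F=af_0\,v(z)\mathbf 1_H(z)$ is a Top-1 MoE with two experts, one of them zero. Since $f_0^2=1$, its risk is at most $1-cj^{-1/2}$. The excess risk of the procedure is therefore at least $cj^{-1/2}/2$.

**For part (ii),** apply Proposition 3.1, fix $F\in\mathcal M_M(\mathcal F)$ and put $r=f_0-h$. As $\sum_mg_m=1$,

$$\|r\|_2^2-\|F-f_0\|_2^2\le2P_X[r(F-h)]=2\sum_lP_X[rf_{S,l}]+2\sum_mP_X[r(f_{R,m}-h)g_m].$$

Replace each $g_m$ by its polynomial from Lemma 3.2. Because $|r(f_{R,m}-h)|\le4$, this changes the right side by at most $8MC_Mj^{-1/2}$. By (3.1), the resulting expression has expectation at most $2M(1+2C_{M,j})\delta$. Passing from $h$ to $\hat f$ costs at most $\delta$. Choose $\delta$ small in terms of $(M,j)$, enlarge $C_M$, and optimize over $F$.

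For the last assertion, use (i) with $j=\lfloor\nu\rfloor+1$. If $\nu>1$, use (ii) with $j=\lceil\nu\rceil-1$. If $\nu\le1$, use $\mathfrak R_M\le1$. ∎

## B Proof of Section 3

### B.1 Proof of Proposition 3.1

Constants $C_j$ below depend only on $j$ and may change from line to line. Let $b,\gamma\in(0,1]$ and $t\ge1$, to be chosen in Step 5, and set

$$\alpha=\bar\Phi(t),\qquad s=\frac{b\sqrt d}{t},\qquad J=\Bigl\lceil\frac1{\alpha\gamma^2}\Bigr\rceil,\qquad B=\Bigl\lceil\frac{e^{s^2}}{\alpha\gamma}\Bigr\rceil .$$

Fix $f,\phi,\theta$. Write $u_i=(Y-h_i)\phi(f,h_i)$, so that $|u_i|\le2$, and $\bar z=\sqrt d\langle\theta,X\rangle/\|X\|$.

**Step 1: a potential inequality.** Let $\Delta_i^*=\max\{0,\max_l\Delta_i(G_{il})\}$. Clipping cannot increase the distance to $Y$. Expanding the square therefore gives

$$P_n(Y-h_i)^2\le P_n(Y-h_{i-1})^2-2\gamma\Delta_i^*-\gamma^2P_X(A_i).$$

Summing over the rounds, we obtain

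$$2\gamma\sum_{i=1}^J\Delta_i^*+\gamma^2\sum_{i=1}^JP_X(A_i)\le1. \tag{B.1}$$

In particular, Markov's inequality yields $P_X(\hat f\ne h)\le1/(K\gamma^2)$.

**Step 2: the average shape of a shifted region.** Define $\rho(z)=\bar\Phi(t-z/t)/\alpha$. For $\beta\in[0,b]$, let $\mathbb Q_\beta=\mathcal N(\beta\sqrt d\,\theta/t,I_d)$. For fixed $X\ne0$,

$$\mathbb Q_\beta\{G:X\in A(G)\}=\alpha\rho(\beta\bar z). \tag{B.2}$$

Let $\mathrm{He}_k$ be the monic Hermite polynomials. For $k\ge1$, differentiation gives

$$\rho^{(k)}(z)=\frac{\varphi(t)}{t\alpha}\cdot\frac{\mathrm{He}_{k-1}(t-z/t)}{t^{k-1}}\cdot\exp\Bigl(z-\frac{z^2}{2t^2}\Bigr).$$

The first factor lies in $[1,2]$ by the Mills-ratio bounds, and $\rho(0)=1$. Hence there is $t_0=t_0(j)\ge1$ such that, for all $t\ge t_0$ and $0\le k\le j+1$,

$$\rho^{(k)}(0)\ge\tfrac12,\qquad|\rho^{(k)}(z)|\le C_je^{2|z|}. \tag{B.3}$$

Assume $t\ge t_0$ from now on. The moment comparison stated before Appendix A gives $P_X\rho(\beta\bar z)\le C_j$.

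**Step 3: random trials compete with shifted regions.** Condition on the sample and the earlier rounds, so that $\Delta_i(\cdot)\le2$ is a fixed function. Put $\pi_\beta(y)=\mathbb Q_\beta(\Delta_i>y)$. The Cauchy–Schwarz inequality gives $\pi_\beta(y)^2\le e^{s^2}\pi_0(y)$. Therefore

$$1-\{1-\pi_0(y)\}^B\ge\tfrac12\min\{1,Be^{-s^2}\pi_\beta(y)^2\}\ge\tfrac12\{\pi_\beta(y)-e^{s^2}/B\}.$$

Integrating over $y\in[0,2]$ shows that the conditional mean of $\Delta_i^*$ is at least $\frac12\int\Delta_i\,d\mathbb Q_\beta-\alpha\gamma$. By (B.2) and $\mathcal U=-\mathcal U$,

$$\int\Delta_i\,d\mathbb Q_\beta\ge\alpha\Bigl\{\bigl|P_n[u_{i-1}\rho(\beta\bar z)]\bigr|-\frac\gamma2(P_n+P_X)\rho(\beta\bar z)\Bigr\}.$$

Take expectations, average over $i$ and apply (B.1). For every $\beta\in[0,b]$, this gives

$$\mathbb E\bigl|P_n[u_\tau\rho(\beta\bar z)]\bigr|\le C_j\gamma+\frac1{\alpha\gamma J}\le C_j\gamma . \tag{B.4}$$

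**Step 4: monomials and generalization.** For $0\le k\le j$, the mean value theorem for finite differences gives

$$\sum_{l=0}^k(-1)^{k-l}\binom kl\rho(lbz/j)=(bz/j)^k\rho^{(k)}(\zeta)$$

for some $|\zeta|\le b|z|$. By (B.3), the left side divided by $(b/j)^k\rho^{(k)}(0)$ differs from $z^k$ by at most $C_jb|z|^{k+1}e^{2|z|}$. Together with (B.4), this implies

$$\mathbb E|P_n[u_\tau\bar z^k]|\le C_j(\gamma b^{-j}+b).$$

The vectors $G_{il}$ are independent of the sample. Given these vectors, $h_\tau$ belongs to a fixed set of at most $(7B|\mathcal F|)^J$ functions. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbb E|(P_n-P)[u_\tau\bar z^k]|\le C_j\sqrt{J\{p+\log(7B)\}/n}.$$

Finally, $\langle\theta,X\rangle=\bar z\|X\|/\sqrt d$, where $\|X\|$ is independent of $\bar z$. Hence $P_X|\langle\theta,X\rangle^k-\bar z^k|\le C_jd^{-1/2}$. The left side of (3.1) is thus at most

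$$C_j\Bigl[\gamma b^{-j}+b+\sqrt{J\{p+\log(7B)\}/n}+d^{-1/2}\Bigr]. \tag{B.5}$$

**Step 5: tuning.** Take

$$t=\max\{t_0,\sqrt\Lambda/4\},\qquad b=c_1(1+D)^{-1/2},\qquad\gamma=c_1b^j .$$

Choose $c_1=c_1(j,\delta)\le1/12$ so that the first two terms of (B.5) contribute at most $\delta/2$. Since $K\ge C(1+D)^j$, we have $\gamma^{-2}\le\eta K$ with $\eta=c_1^{-2-2j}/C$. We can make $\eta$ as small as we wish by enlarging $C$. Moreover,

$$\alpha^{-1}\le6e^{t^2}\le C_je^{\Lambda/16},\qquad s^2\le\frac{16c_1^2d}{D\Lambda}\le\frac18\log T .$$

Using $e^\Lambda\le eN/K\le eT$ and $K\le\sqrt T$, we obtain, for small $\eta$,

$$J\le C_j\eta Ke^{\Lambda/16}\le N,\qquad 6JB\le\frac{24e^{s^2}}{\alpha^2\gamma^3}\le C_j\eta^{3/2}\,T^{1/8}\,T^{1/8}\,T^{3/4}\le T .$$

The budget is therefore respected.

Next, $e^\Lambda\le en$ and $K\le\sqrt n$ give $J\le C_j\eta Kn^{1/16}\le n$. Since $s^2\le d$, we have $\log(7B)\le3+d+\log n$. Assumption 1 now yields

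$$J\{p+\log(7B)\}/n\le C_j\eta\,n^{-7/16}(4+\log n)\le C_j\eta .$$

For large $C$, the last two terms of (B.5) thus contribute at most $\delta/2$. By Step 1, we also have $P_X(\hat f\ne h)\le\eta\le\delta$. ∎

### B.2 Proof of Lemma 3.2

The gate depends on $x$ only through an orthogonal projection of rank $M$. We may therefore regard $g=g_m$ as a function of $Z\sim\mathcal N(0,I_M)$.

Along any line, the ranking of the scores is constant on each of at most $M^2$ open intervals, which cover all but finitely many points. On each interval, $g\in[0,1]$ is either zero or the reciprocal of a positive convex function, so its variation there is at most two. Thus $g$ agrees almost everywhere on the line with a function of total variation at most $3M^2$. Integrating along lines parallel to $y$, and using $\varphi\le1$, gives

$$\mathbb E|g(Z+y)-g(Z)|\le3M^2\|y\|.$$

Fix a real Schwartz function $\varpi$ on $\mathbb R^M$ with integral one and Fourier transform supported in the unit ball. Put $g_\lambda(z)=\int g(z-y/\lambda)\varpi(y)\,dy$. The preceding display gives $\mathbb E|g_\lambda(Z)-g(Z)|\le C_M/\lambda$.

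The function $g_\lambda$ is bounded by $\int|\varpi|$ and has spectrum in the ball of radius $\lambda$. By Bernstein's inequality for band-limited functions, its derivatives of order $k$ in any unit direction are bounded by $\lambda^k\int|\varpi|$.

Let $q$ be the Taylor polynomial of $g_\lambda$ of degree $j$ at zero. Using $\mathbb E\|Z\|^k\le(Mk)^{k/2}$ and $k!\ge(k/e)^k$, we get

$$\mathbb E|g_\lambda(Z)-q(Z)|\le C_M\bigl\{e\lambda\sqrt{M/(j+1)}\bigr\}^{j+1}.$$

The choice $\lambda=\sqrt{(j+1)/M}/(2e)$ proves the approximation bound.

Ridge monomials span the polynomials of degree at most $j$ on $\mathbb R^M$. Fix a basis consisting of them. Since $\mathbb E|q(Z)|\le1+C_M$, equivalence of norms on this finite-dimensional space bounds the coefficients of $q$. ∎

## C Proof of Section 4

### C.1 Proof of Proposition 4.2

We use the following form of the Brascamp–Lieb inequality (Chen, Dafnis and Paouris, 2015, Theorem 1). If $(W_1,\dots,W_L)$ is a centered Gaussian vector with unit variances and covariance matrix at most $\kappa I_L$, then all nonnegative measurable $F_i$ satisfy

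$$\mathbb E\prod_iF_i(W_i)\le\prod_i\{\mathbb EF_i(W_i)^\kappa\}^{1/\kappa}.$$

If $|\chi|\le1$ and $\mathbb E\chi(W_1)=0$, this inequality and Hoeffding's lemma give $\mathbb E\exp\{\sum_ic_i\chi(W_i)\}\le\exp(\kappa\sum_ic_i^2/2)$ for all real $c_i$. Consequently,

$$\Bigl(\mathbb E\Bigl|\sum_ic_i\chi(W_i)\Bigr|^q\Bigr)^{1/q}\le C\Bigl(\kappa q\sum_ic_i^2\Bigr)^{1/2},\qquad q\ge2. \tag{C.1}$$

Constants below depend only on $(v,\delta)$. We prove the bound $1-24\delta$, which suffices after rescaling $\delta$. We may assume $|\hat f|\le1$. Since $1\le K\le cD^k$ and $D\le d/\log T$, taking $c$ small ensures that $d/\log T\ge2m$ and $K\le d^m$.

**Step 1: candidates and trees.** Put

$$d'=\lfloor d/m\rfloor,\qquad L=\lfloor d/\log T\rfloor,\qquad S=L\lceil2mT/\delta\rceil .$$

Then $\binom SL\le(eS/L)^L\le e^{Cd}$.

There are unit vectors $\omega_1,\dots,\omega_S\in\mathbb R^{d'}$ such that the Gram matrix of any $L$ of them has norm at most a constant $\kappa$. To see this, draw them independently and uniformly. For a unit vector $y$, we have $\mathbb E\exp(d'\langle\omega_1,y\rangle^2/4)\le\sqrt2$. For a fixed set of $L$ indices, it follows that

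$$\mathbb P\Bigl(\sum_s\langle\omega_s,y\rangle^2>\kappa/4\Bigr)\le2^{L/2}e^{-d'\kappa/16}.$$

For large $\kappa$, a union bound over the index sets and a $1/2$-net of at most $5^{d'}$ unit vectors proves the claim.

Let $x^{(1)},\dots,x^{(m)}$ be disjoint blocks of $d'$ coordinates of $x$. For $s\in[S]^m$, define

$$v_s(x)=v\bigl(\langle\omega_{s_1},x^{(1)}\rangle,\dots,\langle\omega_{s_m},x^{(m)}\rangle\bigr).$$

The $m$ directions used by $v_s$ are orthonormal in $\mathbb R^d$.

A *tree* in $[S]$ is a subset of size $L$. A tree in $[S]^m$ is a set $\bigcup_{s_1\in I_1}\{s_1\}\times I(s_1)$, where $|I_1|=L$ and each $I(s_1)$ is a tree in $[S]^{m-1}$. A tree has $L^m$ elements, and the number $\mathcal T$ of trees satisfies

$$\log\mathcal T\le mL^{m-1}\log\binom SL\le Cd^m .$$

We also have the following property:

$$\text{a subset of }[S]^m\text{ that contains no tree has density at most }mL/S. \tag{C.2}$$

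This is clear for $m=1$. For larger $m$, fewer than $L$ fibers over the first coordinate contain a tree. By induction, every other fiber has density at most $(m-1)L/S$, and (C.2) follows.

**Step 2: tree averages are small.** For a tree $I$, let

$$\psi_I=L^{-m}\sum_{s\in I}v_s,\qquad\mu_I=L^{-m}\sum_{s\in I}|v_s|,\qquad\iota_I=\psi_I^2/\mu_I\in[0,1],$$

with $0/0=0$. We claim that, for a constant $C_*$,

$$\|\iota_I\|_q\le C_*(q/L)^k\qquad\text{for all }q\ge1. \tag{C.3}$$

Expand $v$ in a finite basis of products $\chi_1(z_1)\cdots\chi_m(z_m)$, in which each factor is either the constant one or a centered function bounded by one. By Definition 4.1, only products with at least $k$ centered factors occur.

The tree average of such a product has the form

$$L^{-1}\sum_{s_1\in I_1}\chi_1(\langle\omega_{s_1},x^{(1)}\rangle)\,V_{s_1}(x^{(2)},\dots,x^{(m)}),$$

where $V_{s_1}$ is a tree average of the remaining factors. Let $q\ge2$. If $\chi_1\equiv1$, the $L_q$ norm of this expression is at most $\max_{s_1}\|V_{s_1}\|_q$. If $\chi_1$ is centered, apply (C.1) conditionally on the later blocks, and then Minkowski's inequality in $L_{q/2}$. The norm is then at most $C\sqrt{q/L}\max_{s_1}\|V_{s_1}\|_q$.

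By induction, a product with $k'\ge k$ centered factors has a tree average of norm at most $\min\{1,(Cq/L)^{k'/2}\}\le(Cq/L)^{k/2}$. The same argument applies, with $k=1$, to $|v|-\mu$, where $\mu=\mathbb E|v(Z)|>0$. Thus

$$\|\psi_I\|_q\le C(q/L)^{k/2},\qquad\|\mu_I-\mu\|_q\le C(q/L)^{1/2}.$$

Distinguishing whether $\mu_I\ge\mu/2$, we have

$$\iota_I\le2\psi_I^2/\mu+(2|\mu_I-\mu|/\mu)^{2k}.$$

The two moment bounds, at exponents $2q$ and $2kq$, now give (C.3).

Define

$$\mathcal B_I=\bigl\{x:\iota_I(x)>eC_*\{\log(en)/L\}^k\bigr\}.$$

Markov's inequality with $q=\log(en)$ gives $P_X(\mathcal B_I)\le1/n$.

Given a list of at most $N$ trees, with repetitions allowed, let $\Sigma(x)$ be the sum of the $K$ largest values of $\iota_I(x)\mathbf 1\{x\notin\mathcal B_I\}$ in the list. By definition, $\Sigma\le eC_*K\{\log(en)/L\}^k$. Also $\Sigma\le K^{1-1/q}(\sum_I\iota_I^q)^{1/q}$. Taking $q=\log(eN/K)$ and using (C.3) gives $P_X\Sigma\le eC_*K\{\log(eN/K)/L\}^k$. Together, these bounds yield

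$$P_X\Sigma\le eC_*K(\Lambda/L)^k\le CKD^{-k}. \tag{C.4}$$

**Step 3: a random expert class.** Partition $\mathbb R^d$ into finitely many cells of probability at most $\delta/n^2$, on each of which every $v_s$ is constant. Each $\mathcal B_I$ is then a union of cells. Put

$$R=L^m\lceil K^2/\delta\rceil,\qquad w=\lceil\log_2(2\mathcal T/\delta)\rceil .$$

For every cell $Q$, draw the following variables, all independently:

- a uniform sign $y_Q$;
- for each tree $I$, a uniformly random map $\pi_{I,Q}:[R]\to I$ that takes each value exactly $R/L^m$ times;
- for each $l\in[9^w]$, a uniform value $\xi_{l,Q}\in\{-1,0,1\}$.

For $x\in Q$, set $f_0(x)=y_Q$ and define the blurred experts

$$b_{I,r,l}(x)=\begin{cases}a\,y_Q\,v_{\pi_{I,Q}(r)}(x),&x\notin\mathcal B_I,\\ a\,\xi_{l,Q},&x\in\mathcal B_I.\end{cases}$$

Let $\mathcal F_0$ list the zero function and all $\pm b_{I,r,l}$ in a fixed order. Draw $s^*$ uniformly from $[S]^m$, independently of everything else. Obtain $\mathcal F$ by appending $\pm af_0v_{s^*}$ to $\mathcal F_0$. This class contains the required functions, and

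$$\log|\mathcal F|\le\log(2\mathcal TR9^w+3)\le Cd^m .$$

Let $\mathcal G$ be the event that the sample inputs occupy distinct cells and that, for every tree $I$, every assignment of values in $\{-1,0,1\}$ to the sample inputs in $\mathcal B_I$ is realized by $\xi_{l,\cdot}$ for some $l$.

Two inputs share a cell with probability at most $\delta$. Some $\mathcal B_I$ contains at least $w$ inputs with probability at most $\mathcal T/w!\le\mathcal T2^{1-w}\le\delta$. Outside these two events, an assignment is missed with probability at most $\mathcal T3^w\exp(-3^w)\le\delta$. Hence $\mathbb P(\mathcal G^c)\le3\delta$.

**Step 4: the appended experts are not found.** Run the procedure on the same data, with the same internal randomness, using the trainer for $\mathcal F_0$. Call this the reference run. The reference run and $\mathcal G$ are jointly independent of $s^*$.

Consider one call of this run, with objective $\mathcal L(f)=\sum_i\ell_i(f(X_i))$, and fix a tree $I$. On $\mathcal G$, choose $l$ so that $b_{I,r,l}(X_i)$ minimizes $\ell_i$ over $\{-a,0,a\}$ at every $X_i\in\mathcal B_I$. This choice does not depend on $r$. At every other sample input, averaging over $r$ is exactly averaging over $I$. Therefore

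$$\min_{\mathcal F_0}\mathcal L\le\frac1R\sum_{r=1}^R\mathcal L(b_{I,r,l})\le L^{-m}\sum_{s\in I}\mathcal L(af_0v_s).$$

It follows that $\{s:\mathcal L(af_0v_s)<\min_{\mathcal F_0}\mathcal L\}$ contains no tree. The same argument applies to $-af_0v_s$.

By (C.2), the probability that $\mathcal G$ holds and an appended expert strictly wins some call of the reference run is at most $2TmL/S\le\delta$. Ties favor $\mathcal F_0$. The actual and reference runs therefore produce the same predictor with probability at least $1-4\delta$.

**Step 5: the reference run cannot predict.** Condition on the sample inputs, the internal randomness, and all variables attached to cells that contain a sample input. This fixes every call and reply in the reference run, and hence the indices of the retained experts. These cells have total probability at most $\delta$.

Fix $x$ in any other cell $Q$. The variables attached to $Q$ still have their original law. Condition also on all $\xi_{l,Q}$, which are independent of $y_Q$ and of the maps $\pi_{I,Q}$.

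Each remaining informative evaluation reveals

$$O=y_Q\,v_{\pi_{I,Q}(r)}(x)$$

for one of at most $N$ retained pairs $(I,r)$ with $x\notin\mathcal B_I$. We may assume that no pair is evaluated twice. For each $I$, the revealed indices are draws without replacement from an urn of $R$ balls. Replacing them by draws with replacement changes the joint law by at most $K^2/R\le\delta$ in total variation.

After this replacement, and given $y_Q$ and the earlier observations, $O$ equals $y_Q$, $-y_Q$ or $0$ with respective probabilities

$$\frac{\mu_I(x)+\psi_I(x)}2,\qquad\frac{\mu_I(x)-\psi_I(x)}2,\qquad1-\mu_I(x).$$

Compare this with the symmetric law obtained by setting $\psi_I(x)=0$, which does not depend on $y_Q$. The chi-square divergence is $\iota_I(x)$, so the Kullback–Leibler divergence is at most $\iota_I(x)$.

By the chain rule, the whole adaptive sequence of observations has divergence at most $\Sigma(x)$ from its symmetric counterpart, where $\Sigma$ is formed from the trees of the retained pairs. Pinsker's inequality then bounds the conditional mean of $y_Q\hat f(x)$ by $\sqrt{2\Sigma(x)}+2\delta$, including the cost of the urn replacement.

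Integrate over $x$, and use (C.4) and Step 4. In the actual run, for sufficiently small $c$,

$$\mathbb EP_X[f_0\hat f]\le8\delta+\delta+2\delta+\sqrt{2CKD^{-k}}\le12\delta .$$

Since $f_0^2=1$, the risk averaged over the random instance is at least $1-24\delta$. Some fixed instance has at least this risk. ∎

### C.2 Proof of Lemma 4.4

We extract a Bernoulli component from each Gaussian coordinate, a classical device in local limit theory. We then multiply a parity by a low-degree polynomial, as in constructions of dual polynomials (Špalek, 2008). All constants in this proof are universal.

Let $r$ be the smallest odd integer with $r\ge\max(j,r_0)$, where $r_0$ is a large constant, and put $m=10r$. With $\mathsf T_r$ the Chebyshev polynomial of degree $r$, define

$$\Pi(w)=\Bigl\{\frac{2m\,\mathsf T_r(w/(2m))}{rw}\Bigr\}^2 .$$

This is a polynomial of degree $2r-2$ with rational coefficients, and $\Pi(0)=1$. Since $|\mathsf T_r(y)|\le\min(1,r|y|)$ on $[-1,1]$ for odd $r$,

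$$0\le\Pi(w)\le\min(1,400/w^2)\qquad\text{for }|w|\le2m. \tag{C.5}$$

Let $q_0$ be a common denominator of the values of $\Pi$ at these integers.

**Step 1: discrete variables.** We define finitely valued functions $V,\xi,\beta,U$ of a standard normal variable $Z_1$.

Cut $[-1,1)$ into $2n_0$ intervals of length $1/n_0$. In each, select a subinterval of Gaussian measure $0.2/n_0$, which is possible because $\varphi(1)>0.2$. On the selected subintervals, put $\xi=1$ and $\beta=\mathbf 1\{Z_1\ge0\}$, and let $V$ be the left endpoint of the surrounding interval minus $\beta$.

Elsewhere, put $\xi=0$ and let $V$ be a finitely valued approximation to $Z_1$. Define $\beta\in\{0,1\}$ there by splitting each level set of $V$ into two parts of equal measure. Finally, define $U\in\{0,\dots,q_0-1\}$ by splitting each level set of $(V,\xi,\beta)$ into $q_0$ parts of equal measure.

Then $(V,\xi)$, $\beta$ and $U$ are independent, $\beta$ and $U$ are uniform, and $\mathbb P(\xi=1)=0.4$. The variable $V+\xi\beta$ can be made arbitrarily close to $Z_1$ in $L_2$.

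Apply this construction to each coordinate of $Z\sim\mathcal N(0,I_m)$, and put

$$W=\Bigl\lfloor\sum_iV_i\Bigr\rfloor+\sum_i\xi_i\beta_i,\qquad\mathcal E=\Bigl\{\sum_i\xi_i\ge3r,\ \Bigl|\sum_iV_i\Bigr|\le m\Bigr\}.$$

Choose the approximation so fine that $\mathbb P(W\ne\lfloor\sum_iZ_i\rfloor)\le1/m$, $|\mathbb EV|\le0.3$ and $\mathbb EV^2\le9$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le C/m$. On $\mathcal E$ we have $|W|\le2m$.

**Step 2: the pattern.** Let $\bar U=\sum_iU_i\bmod q_0$, and define

$$v=\mathbf 1_{\mathcal E}\,(-1)^W\,\mathbf 1\{\bar U<q_0\Pi(W)\}.$$

Fix $\mathcal J$ with $|\mathcal J|<j$. Condition on $(Z_i)_{i\in\mathcal J}$ and on all pairs $(V_i,\xi_i)$. Averaging over the remaining $U_i$ replaces $v$ by $\mathbf 1_{\mathcal E}(-1)^W\Pi(W)$.

On $\mathcal E$, more than $2r$ bits $\beta_i$ have $\xi_i=1$ and $i\notin\mathcal J$. These bits remain independent and uniform. Up to sign, $(-1)^W\Pi(W)$ is their parity times a polynomial in them of degree at most $2r-2$. Its mean is therefore zero, which verifies the conditional-mean requirement of Definition 4.1.

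**Step 3: the gain on a halfspace.** The density of $\sum_iZ_i$ is at most $m^{-1/2}$, so (C.5) gives $\mathbb E|v|\le C_1m^{-1/2}$.

On the event $\{0\le\sum_iZ_i<1\}$, we have $v=1$ except on a set of probability at most $C/m$. For large $r_0$, it follows that

$$\mathbb E\Bigl[v\,\mathbf 1\Bigl\{0\le\sum_iZ_i<1\Bigr\}\Bigr]\ge2c_1m^{-1/2}$$

for some $0<c_1\le C_1$. In particular $\mathbb E|v|>0$, so $v$ is a pattern of order $j$.

One of the halfspaces $H=\{\sum_iz_i\ge0\}$ and $H=\{\sum_iz_i\ge1\}$ therefore satisfies $|\mathbb E[v\mathbf 1_H]|\ge c_1m^{-1/2}$. Replace $v$ by $-v$ if necessary, and take $a=c_1/C_1$. Then

$$\mathbb E(1-av\mathbf 1_H)^2\le1-\frac{2ac_1-a^2C_1}{\sqrt m}=1-\frac{c_1^2}{C_1\sqrt m}.$$

Since $m\le Cj$, the lemma follows. ∎
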